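# Calibration with Checking Rules That Read Only the Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential forecasting judged by checking rules that may read every forecast issued so far, but no outcome. We ask whether finite Vapnik-Chervonenkis dimension of such a family makes calibration possible, as it does for rules that read only the current forecast. The answer depends on whether Nature reacts to the forecasts. If the outcome sequence is fixed in advance, calibration is always possible. The optimal error after $T$ rounds for the worst family of dimension $d$ is then $\Theta(1/\sqrt{\log(2T/d)})$, for every $d$ between an absolute constant and $T$. If Nature sees past forecasts, a single family of finite dimension forces constant error, already with two outcomes. The positive result can also be destroyed by adding one rule that reads the previous outcome.

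## 1 Introduction

A weather forecaster publishes a probability of rain every evening. An auditor keeps the bulletins and uses them to single out certain days, say those on which the forecast was well above its own moving average. She then compares the forecasts for those days with the rain that fell. Each of her rules selects days from the bulletins alone, without consulting the weather. How large a collection of such rules can the forecaster withstand?

Tests of this kind refine the notion of calibration [3, 8], and any countable collection of them can be passed in the limit [18]. Foster, Rakhlin, Sridharan and Tewari [7] gave rates in terms of the complexity of the collection. For rules that read only the current forecast, finite VC dimension gives error $\tilde O(T^{-1/2})$. Finite VC dimension still suffices when the rules look back $o(T)$ rounds. For rules that read the whole history, their guarantees use sequential covers and Littlestone's dimension [12]. Some stronger assumption is needed there, because Nature writes the outcomes and can steer the history along a shattered tree.

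Our auditor's rules lie between these cases. They have unlimited memory, but their input is written entirely by the forecaster. Is VC dimension then enough? The difficulty is that a forecaster who learns from the weather also reports on it. Tomorrow's bulletin says something about today's rain, and a family of VC dimension one can contain a rule that, in effect, has read tomorrow's bulletin.

The table gives the answer. Its entries are the errors for the worst family of a fixed, sufficiently large VC dimension.

| The rules read | Outcomes fixed in advance | Nature sees past forecasts |
|---|---|---|
| the current forecast | $\tilde O(T^{-1/2})$ [7] | $\tilde O(T^{-1/2})$ [7] |
| all forecasts so far | $\Theta(1/\sqrt{\log T})$ (Theorems 2, 7) | $\Theta(1)$ (Theorem 5) |
| all forecasts and the last outcome | $\Theta(1)$ (Lemma 3) | $\Theta(1)$ (Lemma 3) |

We know of no earlier guarantee for the middle row beyond those of [7], which can be vacuous there. The gap between its two columns contrasts with classical binary calibration, where Zou [19] has shown that adaptivity changes the value by at most a polylogarithmic factor. Rules that read a context and the current forecast make calibration polynomially harder, but the error still decays polynomially [2]. Logarithmic rates are familiar from high-dimensional calibration [15, 5, 6], where they are caused by the number of outcomes. Here they occur with two outcomes.

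Like [7, 11], we use the minimax theorem, so our forecaster is not claimed to be efficient. The usual response to a known distribution, announcing the conditional mean, fails in our setting. Our forecaster instead ignores all but a random subsample of the outcomes, taken at a rate for which hindsight adds little. The entropy argument that finds this rate adapts the pinning lemma [14, 17] and the area theorem for erasure channels [1]. It parallels the relation between filtering and smoothing errors in [10]. Searching over logarithmically many scales also underlies selective prediction [4, 16].

In the lower bounds, Nature encodes in the weather a description of the forecaster's earlier mistakes. A forecaster who predicts well copies this description into the bulletins, where the rules can read it. For fixed sequences we spread the signal evenly over $\log T$ scales, as Qiao and Valiant [16] do, and link the scales by spot checks in the manner of a hash tree [13]. For adaptive Nature we use a robust form of comma-free code [9].

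## 2 Notation

We write $[T]=\{1,\dots,T\}$ and $f_{1:t}=(f_1,\dots,f_t)$. Intervals of rounds are sets of integers. The simplex on $k\ge2$ outcomes is $\Delta_k$, and $E_k$ is its set of vertices. Logarithms and the Shannon entropy $H$ use the natural base unless another is shown. We set $\operatorname{sign}(0)=1$. For real sequences indexed by rounds, $\langle a,b\rangle=\sum_t a_tb_t$.

We use three standard facts.

- *Sauer's lemma:* a class of VC dimension at most $d$ has at most $(eT/d)^d$ labelings of $T\ge d\geq 1$ points.
- *Pinsker's inequality:* $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$.
- *Hoeffding's inequality:* a sum of $n$ independent indicators falls at least $y$ below its mean with probability at most $e^{-2y^2/n}$.

## 3 The Setting

The horizon $T$ is known. On round $t$, the forecaster draws $f_t\in\Delta_k$ from a distribution that depends on the past, and Nature chooses $x_t\in E_k$ without seeing this draw. Both moves are then revealed.

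**Definition 1.** A *record rule* is a function $c:\bigcup_{t\ge1}\Delta_k^t\to\{0,1\}$. It is active on round $t$ if $c(f_{1:t})=1$.

These are the checking rules of [7] that ignore the outcomes. For a family $\zeta$ known to both players, the error is

$$\mathbf R_T=\sup_{c\in\zeta}\Big\|\frac1T\sum_{t=1}^Tc(f_{1:t})(f_t-x_t)\Big\|_1 .$$

The same formula applies to rules that also read past outcomes.

We consider two values. Following [7], $\mathcal V_T^\theta(\zeta)$ is the minimax probability that $\mathbf R_T>\theta$ when Nature is *adaptive*, that is, may use the history of play. The value against an *oblivious* Nature is

$$\mathcal O_T(\zeta)=\inf_{\text{forecasters}}\ \max_{x\in E_k^T}\ \mathbb E\,\mathbf R_T .$$

**Example 1.** Fix $d-1$ real statistics of the record, such as the current forecast, a moving average, or the time since the last large revision. Halfspaces in these statistics form a family of record rules of VC dimension at most $d$.

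All our negative results use two outcomes. There we write $x_t\in\{\pm1\}$ and $f_t\in[-1,1]$, so that the norm in $\mathbf R_T$ becomes an absolute value, and we put $\sigma_t=\operatorname{sign}(f_t)$. These results extend to any $k$: Nature uses two outcomes, and the rules read $2f_t(1)-1$.

**Example 2.** For $a\in\mathbb R$, let

$$c_a(f_{1:t})=\mathbf 1\Big\{\sum_{s\le t}2^{-s}\sigma_s<a\Big\}.$$

This family has VC dimension one. Whatever the forecasts are, the rule with $a=\sum_{s\le T}2^{-s}\sigma_s$ satisfies

$$c_a(f_{1:t})=\mathbf 1\{\sigma_{t+1}=1\}\qquad(t\in[T]),\tag{1}$$

with the convention $\sigma_{T+1}=-1$. Suppose Nature repeats the previous outcome with probability $3/4$. The conditional mean is then $f_t=x_{t-1}/2$, and announcing it gives $\sigma_{t+1}=x_t$. Apart from the last round, the rule (1) selects exactly the rainy days. Thus the true probabilities have constant error.

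## 4 General Upper Bound on the Value $\mathcal O_T(\zeta)$

Let $x=x_{1:T}$ have an arbitrary distribution on $E_k^T$. For $\rho\in(0,1)$, let $S\subseteq[T]$ contain each round with probability $\rho$, independently of the other rounds and of $x$. Put $Y_t=x_t$ for $t\in S$ and $Y_t=*$ otherwise, and let $Y=Y_{1:T}$. Define

$$\phi(\rho)=\frac{H(x_S\mid S)}{\rho T}\in[0,\log k].$$

The next lemma compares two observers. The first knows the sample up to the present. The second knows the whole sample and also receives a short hint. The proofs of this and the other auxiliary lemmas are in Section 7.

**Lemma 1.** *Let $U$ be a function of $(x,S)$ that takes at most $e^D$ values for each value of $Y$. Then*

$$\frac1T\sum_{t=1}^T\big[H(x_t\mid Y_{1:t-1})-H(x_t\mid Y,U)\big]\le2\big[\phi(\rho)-\phi(2\rho-\rho^2)\big]+\rho\log k+\frac D{\rho T}.$$

The first term on the right telescopes as the sampling rate grows, so it is small at some rate. We take the hint to be the identity of the worst rule.

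**Theorem 2.** *Let $\zeta$ be a family of record rules of VC dimension at most $d$, where $1\le d\le T$. Put $D=d\log(eT/d)+k\log2$. If $T\ge2D$, then*

$$\mathcal O_T(\zeta)\le\sqrt{\frac{6\log k+8}{\lfloor\log_2(T/D)\rfloor}}.$$

**Proof.** Consider the vectors of expected errors, indexed by $x\in E_k^T$, of all finite mixtures of deterministic forecasters. They form a bounded convex set in finite dimension. By the minimax theorem, it suffices to achieve the bound when $x$ is drawn from a known distribution.

Fix that distribution and a rate $\rho$. The forecaster draws $S$ and announces

$$f_t=\mathbb E[x_t\mid Y_{1:t-1}].$$

Choose a labeling $a=(c(f_{1:t}))_{t\le T}$ with $c\in\zeta$, and a vector $v\in\{\pm1\}^k$, such that

$$T\mathbf R_T=\sum_ta_t\,v\cdot(x_t-f_t).$$

Break ties in a fixed order and set $U=(a,v)$. The sample $Y$ determines all the forecasts, and hence the $T$ points at which the rules are evaluated. By Sauer's lemma, $U$ takes at most $e^D$ values given $Y$.

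Let $g_t=\mathbb E[x_t\mid Y,U]$. Conditioning on $(Y,U)$ gives

$$\mathbb E\,\mathbf R_T=\frac1T\sum_t\mathbb E\big[a_t\,v\cdot(g_t-f_t)\big]\le\frac1T\sum_t\mathbb E\|g_t-f_t\|_1 .$$

Moreover, $\mathbb E\,\mathrm{KL}(g_t\|f_t)=H(x_t\mid Y_{1:t-1})-H(x_t\mid Y,U)$. The inequalities of Jensen and Pinsker, together with Lemma 1, yield

$$(\mathbb E\,\mathbf R_T)^2\le4\big[\phi(\rho)-\phi(2\rho-\rho^2)\big]+2\rho\log k+\frac{2D}{\rho T}.\tag{2}$$

Let $L=\lfloor\log_2(T/D)\rfloor$ and $\rho_i=1-\exp(-2^iD/T)$, so that $\rho_{i+1}=2\rho_i-\rho_i^2$. For $0\le i<L$ we have $2^{i-1}D/T\le\rho_i\le2^iD/T$. Hence

$$\sum_{i<L}\rho_i\le1,\qquad\sum_{i<L}\frac{D}{\rho_iT}\le4 .$$

The right sides of (2) at $\rho_0,\dots,\rho_{L-1}$ therefore sum to at most $6\log k+8$. One of these rates gives the claim. □

The proof only counts the labelings available once all the forecasts are known. It therefore also applies to any $N$ rules that are openly allowed to read future forecasts, with $D=\log N+k\log2$.

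## 5 Families of Checking Rules

We first show that Theorem 2 cannot be extended to rules that read even one outcome. We then build the families used in both lower bounds.

### 5.1 Rules That Recall One Outcome

**Lemma 3.** *Let $\zeta$ consist of the rules of Example 2, the rule $\mathbf 1\{f_t\ge0\}$, and the rule $\mathbf 1\{x_{t-1}=1\}$, where $x_0=1$. Then $\zeta$ has VC dimension at most two, and*

$$\mathcal O_T(\zeta)\ge\frac1{16}-\frac1{4T}.$$

**Proof.** The family has at most six labelings of any three points, which gives the first claim. Let Nature repeat the previous outcome with probability $3/4$, and put $\omega_t=\sigma_{t+1}-2\sigma_t+x_{t-1}$. With $a$ as in (1),

$$\omega_t=2c_a(f_{1:t})-4\cdot\mathbf 1\{f_t\ge0\}+2\cdot\mathbf 1\{x_{t-1}=1\}.$$

Hence $\langle\omega,x-f\rangle\le8T\mathbf R_T$. Since $\sigma_tf_t=|f_t|$, we have $\omega_tf_t\le0$. Also $2\,\mathbb E[\sigma_tx_t]=\mathbb E[\sigma_tx_{t-1}]$ and $\mathbb E[x_{t-1}x_t]=1/2$. Therefore

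$$8T\,\mathbb E\,\mathbf R_T\ge\mathbb E\langle\omega,x\rangle=\frac T2+\sum_t\mathbb E[\sigma_{t+1}x_t-\sigma_tx_{t-1}]\ge\frac T2-2 .\qquad\square$$

Without its last rule, this family is covered by Theorem 2. The single test "it rained yesterday" thus turns a feasible calibration problem into an infeasible one.

### 5.2 Rules That Bet in Retrospect

Example 2 looks one round ahead. We will need rules that look ahead at all time scales at once, while the VC dimension stays bounded. This is possible if a bet at a large scale cancels the smaller bets near it.

**Definition 2.** An *$m$-ticket system* is a set of *tickets*. Each ticket has a *level* $j\ge1$ and a *window*, which is an interval of integers. Windows of level $j$ have a common length $w_j$, with $w_{j+1}\ge2w_j$, and only finitely many windows end by any given round.

The forecasts up to the end of its window determine whether a ticket is *active*. They also determine its *stake*, a $\{-1,0,1\}$-valued sequence that is supported on the positive rounds of the window and changes value at most $m$ times. For every forecast sequence and every level, we require that

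- the stakes of the active tickets have disjoint supports, and
- no integer lies in more than three of their windows.

Given a finite forecast sequence $g$, tickets whose windows end after $g$ does count as inactive. An active ticket is *played* if its window meets no window of an active ticket of higher level. Let $B(g)$ be the sum of the stakes of the played tickets. Played tickets of different levels have disjoint windows, so $B(g)$ is $\{-1,0,1\}$-valued.

The *family of the system* consists of the record rules

$$c_g^{\pm}(f_{1:t})=\mathbf 1\{f_{1:t}\text{ is a prefix of }g\text{ and }B_t(g)=\pm1\},$$

where $g$ ranges over all finite forecast sequences. Taking $g=f_{1:T}$ shows that, for any family containing these rules,

$$\langle B(f_{1:T}),x-f\rangle\le2T\mathbf R_T.\tag{3}$$

We say that a stake $\beta$ *earns* $\langle\beta,x-f\rangle$.

**Lemma 4.** *Consider an $m$-ticket system.*

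*(a) Its family has at most $1+10n(n+1)(5n)^{9(m+1)}$ labelings of any $n$ points.*

*(b) For every $g$, the size of the union of the active windows is at most three times the total length of the played windows.*

The bound in (a) is polynomial in $n$. A union of boundedly many such families, with $m$ bounded, therefore has bounded VC dimension.

## 6 Lower Bounds

Symbols introduced in each of the next two subsections are local to it. We make no attempt to optimize constants.

### 6.1 Adaptive Nature

**Theorem 5.** *There are a family $\zeta$ of record rules of finite VC dimension and constants $\theta,\gamma>0$ such that, for all sufficiently large $T$,*

$$\mathcal V_T^\theta(\zeta)\ge1-e^{-\gamma T}.$$

Nature will spell out the location of a recent mistake. If the forecaster fails to predict this message, that failure is a larger mistake, and Nature spells out its location more slowly. The messages must be recognizable without knowing where they start, which the following code ensures.

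**Lemma 6.** *For every sufficiently large multiple $r$ of $32$, there are $8r$ words $u_\mu\in\{\pm1\}^r$ with the following property. Let $0\le\tau\le3r/4$, and suppose that $\mu\ne\mu'$ or $\tau\ne0$. Then $u_\mu(i+\tau)\ne u_{\mu'}(i)$ for more than $r/16$ indices $i\in[r-\tau]$.*

**Proof of Theorem 5.** Let $b=2^{16}$ and fix $r\ge b$ as in Lemma 6. Index the words by messages $\mu=(p,s)\in[4r]\times\{\pm1\}$.

*The rules.* There is a ticket $(j,a,\mu)$ for each level $j\ge1$, each message $\mu=(p,s)$, and each multiple $a$ of $2b^j$ with $a\ge pb^{j-1}$. Its *phase* $I$, its *target* $J$ and its window $W$ are

$$I=(a,\ a+2rb^j],\qquad J=(a-pb^{j-1},\ a-(p-1)b^{j-1}],\qquad W=(a-4rb^{j-1},\ a+2rb^j].$$

Thus $|W|\le2|I|$ and $|J|=|I|/(2rb)$. The stake is $s$ on $J$ and zero elsewhere.

Divide $I$ into $r$ cells of length $2b^j$. The ticket's *template* equals $u_\mu(i)$ on the first half of cell $i$ and $-u_\mu(i)$ on the second half. The ticket is active if $\sigma$ disagrees with the template on at most $|I|/32$ rounds.

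Two distinct active tickets of the same level have starting points more than $3|I|/4$ apart. Otherwise, by Lemma 6, their templates would differ on more than $|I|/16$ common rounds, and $\sigma$ could not be within $|I|/32$ of both. This separation gives both requirements of Definition 2, so we have a $2$-ticket system. It also shows that no round lies in more than two played phases.

Let $\zeta$ be the family of this system, together with the rules $\mathbf 1\{t\in A\}$ for all intervals $A$. By Lemma 4(a), its VC dimension is finite. It does not depend on $T$.

*Nature's strategy.* Nature plays in epochs. An epoch begins with fair coin tosses, which continue until the first round with $x_t\ne\sigma_t$. Nature lets $J$ consist of that round, and sets $s=x_t$ and $j=1$. It then repeats the following steps.

1. Play $+1$ until the number $a$ of elapsed rounds is a multiple of $2b^j$.
2. Play the template of the ticket $(j,a,(p,s))$ whose target is $J$.
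3. If this ticket turns out to be active, call it *genuine* and end the epoch.
4. Otherwise, choose a half-cell of its phase on which more than a $1/32$ fraction of the signs $\sigma_t$ were wrong. Let $J$ be this half-cell, let $s$ be the outcome on it, and increase $j$ by one.

The ticket in step 2 exists. Indeed, at the start of step 1, the interval $J$ has length $b^{j-1}$, is aligned to multiples of that length, and lies within the last $2rb^{j-1}$ rounds. Step 1 takes fewer than $2b^j\le2rb^{j-1}$ further rounds.

The quantity $x_t(x_t-f_t)$ is always nonnegative, and it is at least one when $x_t\ne\sigma_t$. Every pair $(J,s)$ chosen by Nature therefore satisfies

$$\sum_{t\in J}s\,(x_t-f_t)\ge|J|/32.\tag{4}$$

*Most rounds lie in genuine phases.* Let $G$ be the set of rounds in $[T]$ outside the genuine phases, and let $N$ be the number of coin tosses. Each toss is a sign error with conditional probability $1/2$. There is at most one such error per epoch, and there are at most $1+T/(2rb)$ epochs. Hence

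$$\mathbb P(N>T/b)\le\mathbb P\Big(\mathrm{Bin}(\lfloor T/b\rfloor,\tfrac12)\le1+\frac T{2rb}\Big)\le e^{-\gamma T}$$

for some $\gamma>0$ and all large $T$. From now on, assume $N\le T/b$.

Apart from coin tosses, an epoch that ends with a genuine phase $I$ of level $j$ contributes to $G$ at most

$$2b^j+\sum_{i<j}(2r+2)b^i\le2b^j+8rb^{j-1}\le5|I|/b$$

rounds. An unfinished epoch that has reached level $j$ contributes at most $8rb^j$ rounds besides its coin tosses. For that epoch, (4) and the interval rules give $b^{j-1}\le32T\mathbf R_T$. Altogether,

$$|G|\le6T/b+256\,rb\,T\mathbf R_T.\tag{5}$$

*Other played tickets have small total length.* Consider a played ticket that is not genuine, with phase $I$. No genuine phase of higher level meets $I$, because the ticket is played. By the separation above, no genuine phase of the same level meets the middle half of $I$.

Let $I'$ be a genuine phase of lower level that meets the middle half. Then $I'\subseteq I$, and each cell of $I'$ lies within a half-cell of $I$. The two templates therefore differ on exactly half of $I'$. Consequently $\sigma$ disagrees with the template of $I$ on at least $15|I'|/32$ rounds of $I'$. Genuine phases are disjoint and the ticket of $I$ is active, so all such $I'$ have total length at most $|I|/15$.

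It follows that $|I\cap G|\ge|I|/2-|I|/15\ge|I|/3$. Since no round lies in more than two played phases, the played phases that are not genuine have total length at most $6|G|$.

*Total earnings.* Genuine tickets are active, so by Lemma 4(b) the played phases have total length at least $(T-|G|)/6$. The genuine ones among them thus have total length at least $T/6-7|G|$. A genuine stake earns at least $|J|/32$ by (4), and any stake earns at least $-2|J|$. Using $|J|=|I|/(2rb)$ and (3), we obtain

$$4rb\,T\mathbf R_T\ge\frac1{32}\Big(\frac T6-7|G|\Big)-12|G|\ge\frac T{192}-13|G|.$$

Substituting (5) gives

$$3332\,rb\,\mathbf R_T\ge\frac1{192}-\frac{78}b>\frac1{250}.$$

The theorem follows with $\theta=10^{-6}/(rb)$. □

Nature used only the signs of the realized past forecasts. It needed no knowledge of the forecaster's strategy.

### 6.2 Oblivious Nature

**Theorem 7.** *There are absolute constants $d_0$ and $\gamma>0$ such that, whenever $d_0\le d\le T$, some family $\zeta$ of record rules of VC dimension at most $d$ satisfies*

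$$\mathcal O_T(\zeta)\ge\frac{\gamma}{\sqrt{\log(2T/d)}}.$$

An oblivious Nature cannot see where the forecaster errs. It therefore sends messages at $L$ time scales simultaneously, each with amplitude of order $1/\sqrt L$. Each message reports a random sample of the two messages below it. The lowest messages are unpredictable coin tosses. Reading down from the top, the rules must reach a message that was predicted badly, and at that point they hold a sample of it.

Fix $L\ge1$, and put

$$n=\lceil1000\sqrt L\rceil,\qquad\nu=2^{30},\qquad r=64\nu,\qquad Q=r2^L .$$

**The tree.** A *slot* is a block of $2n+2$ rounds. We use $3Q$ slots, numbered from zero, and measure all lengths in slots. The nodes are the pairs $v=(j,i)$ with level $0\le j\le L$ and $2\le i<2+2^{L-j}$. For $j\ge1$, the children of $v$ are $(j-1,2i-2)$ and $(j-1,2i-1)$. This is a complete binary tree with root $(L,2)$. Writing $\ell=r2^j$, define the intervals of slots

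$$I_v=[i\ell,(i+1)\ell),\qquad I_v^-=[(i-1)\ell,i\ell),\qquad W_v=[(i-2)\ell,(i+1)\ell).$$

The intervals $I_{v'}$ of the two children $v'$ partition $I_v^-$. Also $I_{v'}\subseteq W_{v'}\subseteq W_v$ for every descendant $v'$.

Divide $I_v$ into $r$ *cells* of $2^j$ slots. Cells are dyadic intervals. For a cell $K$ of level zero, let $h_K$ be the indicator of its first round. For a cell of positive level, let $h_K$ be the Haar function that is $+1$ on the rounds of its first half and $-1$ on those of its second half.

**The words.** A *message* is an element of $([128]\times\{\pm1\})^\nu$, so there are $2^{r/8}$ messages. A Hamming ball of radius $r/4$ in $\{\pm1\}^r$ has at most $2^{0.82r}$ points. Greedy selection therefore assigns codewords to the messages at pairwise distances greater than $r/4$.

Each node $v$ receives a word in $\{\pm1\}^r$, with one letter $u_K$ for each of its cells. The letters of the leaves are independent fair signs. At an internal node, split the $2r$ cells of the children into $\nu$ fixed groups of $128$. Sample one cell uniformly and independently from each group. The positions and letters of the sampled cells form the message of $v$, and the word of $v$ is the corresponding codeword.

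**The outcomes.** For each slot $s$, start a sum at zero and go through the levels $j=L,\dots,1$. If $s$ lies in a cell $K$ of level $j$, add $u_Kh_K(s)$. Stop if the sum reaches $\pm n$, and in that case call the slot *saturated*. Let $Z_s$ be the final sum.

The first outcome of the slot is its leaf letter, or $+1$ if the slot belongs to no leaf. The second outcome is the negative of the first. Then come $n+Z_s$ outcomes $+1$ and $n-Z_s$ outcomes $-1$. The outcomes of slot $s$ thus sum to $2Z_s$. Nothing in this construction depends on the forecasts.

Haar functions of higher level are constant on a cell $K$. Hence

$$Z=\sum_{K\text{ of positive level}}\chi_Ku_Kh_K,$$

where $\chi_K\in\{0,1\}$, and $\chi_K=0$ only if all slots of $K$ are saturated. By orthogonality, $\sum_sZ_s^2\le LQ$, so at most $10^{-6}Q$ slots are saturated. Orthogonality also gives

$$\langle h_K,x\rangle=2\chi_Ku_K|K|\ \text{ at positive levels, while }\ \langle h_K,x\rangle=u_K\ \text{ at level zero.}\tag{6}$$

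**The rules.** Put $\sigma_K=\operatorname{sign}\langle h_K,f\rangle$. The $r$ signs belonging to the cells of $v$ form the *display* of $v$.

Each internal node $v$ is a ticket with window $W_v$. Its *decoded message* is the message whose codeword is nearest to its display, with ties broken in a fixed order. At the root we instead use a parameter $\mu_*$. The decoded message names $\nu$ cells $K$ in $I_v^-$ and a letter $\hat u_K$ for each. Call a named cell a *conflict* if $\hat u_K\ne\sigma_K$. The ticket is active if it has at least $\nu/32$ conflicts, and its stake is the sum of $\hat u_Kh_K$ over its conflicts.

For each $\mu_*$ this is a $3\nu$-ticket system. Let $\zeta_L$ be the union of the resulting $2^{r/8}$ families, together with the zero rule. By Lemma 4(a), its VC dimension is at most a constant $d_0\ge1$ that does not depend on $L$.

**Unrepresentative samples.** Call an internal node *exposed* if it has level one, or if the display of one of its children differs from that child's word in more than $r/8$ places. An exposed node is *missed* if fewer than $\nu/32$ of the cells that Nature sampled there have $\sigma_K\ne u_K$. Every leaf has a highest exposed ancestor. Let $\delta$ be the fraction of leaves for which this ancestor is missed.

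Each node is missed with a small constant probability. The forecaster, however, has $L$ levels on which to wait for a miss, so a union bound is not enough.

**Lemma 8.** *For every $L$ and every forecaster, $\mathbb E\,\delta\le10^{-6}$.*

**Proof of Theorem 7.** Consider the system in which $\mu_*$ is the true message of the root. Call an internal node *trusted* if none of its strict ancestors is exposed. Trusted nodes are decoded correctly: this holds at the root by the choice of $\mu_*$, and elsewhere because the display is within distance $r/8$ of the word. In particular, a trusted exposed node is active unless it is missed.

The leaves whose highest exposed ancestor is not missed occupy $(1-\delta)Q$ slots, all within active windows. Since $|W_v|=3|I_v|$, Lemma 4(b) gives

$$\sum_{v\text{ played}}|I_v|\ge(1-\delta)Q/9 .$$

If a played node is not trusted, its highest exposed ancestor must be inactive, and hence missed. The windows of the trusted missed nodes have total length $3\delta Q$. The intervals $I_v^-$ of the played nodes are pairwise disjoint. Therefore

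$$\sum_{v\text{ played, not trusted}}|I_v|\le3\delta Q,\qquad\sum_{v\text{ played, trusted}}|I_v|\ge\Big(\frac19-4\delta\Big)Q.\tag{7}$$

At a conflict, $\hat u_K\langle h_K,f\rangle\le0$, so the term $\hat u_Kh_K$ earns at least $\hat u_K\langle h_K,x\rangle$. By (6), this is always at least $-2|K|$. When $\hat u_K=u_K$, it is at least the number of unsaturated slots of $K$.

A trusted played node has at least $\nu/32$ conflicts, each of length $|I_v|/(2r)$. It therefore earns at least $|I_v|/4096$ minus the number of saturated slots in $I_v^-$. Any other played node earns at least $-2|I_v|$. Summing and using (7),

$$\langle B(f),x-f\rangle\ge Q\Big(\frac1{36864}-7\delta-10^{-6}\Big).$$

By Lemma 8, the expectation is at least $10^{-5}Q$.

The construction takes $T_L=3Q(2n+2)$ rounds, and $T_{L+1}\le4T_L$. Given $T\ge T_1$, take the largest $L$ with $T_L\le T$ and fill the remaining rounds with $+1$. Then $L\le\log_2T$, and (3) gives

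$$\mathbb E\,\mathbf R_T\ge\frac{10^{-5}}{24(2n+2)}\ge\frac{\gamma'}{\sqrt{\log(2T)}}\tag{8}$$

for an absolute constant $\gamma'>0$. For $T<T_1$, use a fair first outcome, the rule active only on round one, and the zero rule. This gives $\mathbb E\,\mathbf R_T=1/T$. After decreasing $\gamma'$, the final bound in (8) holds for every $T\geq1$, with a family of VC dimension at most $d_0$.

For general $d$, let $q=\lfloor d/d_0\rfloor$. Run independent copies of the construction on $q$ segments of $T'=\lfloor T/q\rfloor$ rounds. A rule of $\zeta$ chooses one rule for each segment, applies it to the forecasts of that segment, and is zero on leftover rounds. A shattered set has at most $d_0$ records ending in each segment, so $\zeta$ has VC dimension at most $qd_0\le d$.

The bound (8) applies to each segment, because earlier segments only supply independent randomness to the forecaster. Take the best rule in each segment. Keep either the rules with positive sums or those with negative sums, whichever total is larger, and replace the others by zero. This retains at least half of the total error. Since $qT'\ge T/2$,

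$$\mathbb E\,\mathbf R_T\ge\frac{\gamma'}{4\sqrt{\log(2T')}}.$$

Finally, $T'\le2d_0T/d$, and the maximum over outcome sequences is at least the average. □

For fixed $k$, the quantity $D$ in Theorem 2 satisfies $T/D\ge\sqrt{T/d}$ once $T/d$ exceeds a constant depending on $k$. For smaller ratios we use $\mathbf R_T\le2$. Theorems 2 and 7 therefore match.

**Corollary 9.** *Fix $k\ge2$. Uniformly for $d_0\le d\le T$,*

$$\sup_\zeta\mathcal O_T(\zeta)=\Theta\Big(\frac1{\sqrt{\log(2T/d)}}\Big),$$

*where $\zeta$ ranges over families of record rules of VC dimension at most $d$.*

Thus, for small $\varepsilon$, error $\varepsilon$ takes $d\,e^{\Theta(1/\varepsilon^2)}$ rounds in the worst case. We have not determined the optimal dependence on $k$, or whether the lower bounds already hold at VC dimension one.

## 7 Proofs

**Proof of Lemma 1.** Let $V$ be any discrete variable such that $S$ is independent of $(x,V)$. The chain rule gives

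$$H(x_S\mid S,V)=\sum_tH(Y_t\mid Y_{1:t-1},S,V)=\rho\sum_tH(x_t\mid Y_{1:t-1},V).\tag{9}$$

The second equality holds because $S\cap[t,T]$ is independent of $(x,V,Y_{1:t-1})$. With $V$ constant, (9) says that

$$\frac1T\sum_tH(x_t\mid Y_{1:t-1})=\phi(\rho).$$

Let $S'$ be a fresh copy of $S$, independent of $(x,S)$. Apply (9) to $S'$ with $V=(Y,U)$. Since conditioning reduces entropy and $H(U\mid Y)\le D$,

$$\rho\sum_tH(x_t\mid Y,U)\ge H(x_{S'}\mid S',Y,U)\ge H(x_{S'}\mid S',Y)-D.$$

The set $S\cup S'$ is a sample of rate $\rho^+=2\rho-\rho^2$. Hence

$$H(x_{S'}\mid S',Y)=H(x_{S\cup S'}\mid S,S')-H(x_S\mid S)=\rho^+T\phi(\rho^+)-\rho T\phi(\rho).$$

The left side of the lemma is therefore at most $2\phi(\rho)-(2-\rho)\phi(\rho^+)+D/(\rho T)$. The bound $\phi(\rho^+)\le\log k$ completes the proof. □

**Proof of Lemma 4.** (a) Consider a labeling by $c_g^\pm$ that is not identically zero, and let $f_{1:t}$ be the longest of the $n$ points labeled one. Then $g$ extends $f_{1:t}$, and every point that is not a prefix of $f_{1:t}$ is labeled zero. There are at most $2n$ choices of this point and the sign. It remains to count, for fixed $f_{1:t}$, the possible restrictions of $B(g)$ to at most $n$ given rounds in $[t]$.

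Call a ticket *pending* if it is active for $g$ and its window contains both $t$ and $t+1$. Let $a$ be the least integer in a pending window, with $a=t+1$ if there is none. The windows that meet $[t]$ are of three kinds.

- *The window ends before $a$.* Every active window meeting it ends by round $t$, since it would otherwise be pending and start before $a$. The ticket is thus played for $g$ exactly when it is played for $f_{1:t}$, and with the same stake.
- *The window lies within $[a,t]$.* It is properly contained in a pending window, which must have higher level. The ticket is not played for $g$.
- *Neither of these holds.* Then the window contains $a$ or $t$. Played windows sharing an integer have the same level, so at most six such tickets are played for $g$.

Let $\Sigma$ be the sum of the played stakes of the first kind. On $[t]$, the sequence $B(g)$ equals $\Sigma$ plus at most six stakes. The truncation of $B(f_{1:t})$ to rounds before $a$ equals $\Sigma$ plus at most three truncated stakes, whose windows contain $a$. Hence, on $[t]$,

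$$B(g)=B(f_{1:t})\,\mathbf 1_{[1,a)}+\psi,$$

where $\psi$ has values in $\{-2,\dots,2\}$ and changes value at most $9(m+1)$ times. On $n$ given rounds, the first term has at most $n+1$ restrictions as $a$ varies. The second has at most $5(5n)^{9(m+1)}$. Multiplying these counts and adding the zero labeling proves (a).

(b) Start from an active ticket. As long as the current ticket is not played, move to an active ticket of higher level whose window meets the current one. There are finitely many active tickets, so this process stops at a played ticket, say of level $j$. The earlier windows in the chain have total length at most $\sum_{i<j}w_i\le w_j$. The initial window therefore lies within the final window extended by $w_j$ on each side. □

**Proof of Lemma 6.** Choose all letters independently and uniformly. For an admissible triple $(\mu,\mu',\tau)$, the products $u_\mu(i+\tau)u_{\mu'}(i)$ for $i=1,\dots,r/4$ are independent fair signs. Indeed, the letter $u_\mu(i+\tau)$ occurs once in the $i$th product and in no earlier one. By Hoeffding's inequality, the probability that at most $r/16$ of the products are negative is at most $e^{-r/32}$. There are at most $64r^3$ triples, and $64r^3e^{-r/32}<1$ for large $r$. □

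**Proof of Lemma 8.** Condition on the forecaster's random seed, and put $\lambda=\nu/512$. Order the internal nodes by the start of $I_v$, breaking ties by increasing level. Reveal Nature's randomness in this order, with one step per node. The step of a node reveals its sample. At level one it also reveals the letters of the two children.

We claim that exposure of $v$ is determined before its step, and that an exposed node is missed with conditional probability at most $e^{-\lambda}$.

Suppose first that $v$ has level at least two. The outcomes before $I_v$ depend only on the words of nodes whose intervals start earlier. All these words have been revealed, because a leaf lying before $I_v$ has a parent whose interval starts no later than $I_v$. The words and displays of the children of $v$ are therefore known. If $v$ is exposed, the number of sampled errors is a sum of $\nu$ independent indicators with total mean greater than $(r/8)/128=\nu/16$. By Hoeffding's inequality, it falls below $\nu/32$ with probability at most $e^{-\lambda}$.

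Now suppose that $v$ has level one, so that it is always exposed. Each letter of its children is a fresh fair sign, independent of the forecast on the round where it appears and of everything earlier. The number of sampled errors thus has conditional distribution $\mathrm{Bin}(\nu,1/2)$, and the same bound holds. This proves the claim.

Define

$$\xi_v=\begin{cases}1&\text{if }v\text{ is not exposed},\\ 1/2&\text{if }v\text{ is exposed and not missed},\\ e^\lambda/2&\text{if }v\text{ is missed}.\end{cases}$$

Each $\xi_v$ is determined by the end of its step and has conditional mean at most one given the earlier steps. Every product of distinct variables $\xi_v$ therefore has expectation at most one.

Set $M_v=4$ at the leaves. At an internal node with children $v'$ and $v''$, set

$$M_v=\xi_v\Big(2+\frac{M_{v'}M_{v''}}8\Big).$$

The subtrees of the two children are disjoint, so $M_{\mathrm{root}}$ is a multilinear polynomial in the $\xi_v$ with nonnegative coefficients. It equals $4$ when all $\xi_v=1$. Hence $\mathbb E\,M_{\mathrm{root}}\le4$.

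Let $\delta_v=1$ if $v$ is missed, let $\delta_v=0$ if $v$ is exposed and not missed, and let $\delta_v=(\delta_{v'}+\delta_{v''})/2$ at every other internal node. Then $\delta=\delta_{\mathrm{root}}$. We show by induction on the level that $M_v\ge e^{\lambda\delta_v}$. At an exposed node, and in particular at level one, $M_v\ge2\xi_v=e^{\lambda\delta_v}$. At any other internal node, the inequality of arithmetic and geometric means gives

$$M_v=2+\frac{M_{v'}M_{v''}}8\ge\sqrt{M_{v'}M_{v''}}\ge e^{\lambda\delta_v}.$$

By Jensen's inequality, $\mathbb E\,\delta\le(\log4)/\lambda=2^{-21}\log4<10^{-6}$. □
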